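# A Universal Critical Confidence Level in Bayesian Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bandit model is drawn from a known prior, identifying its best arm with average error $\delta$ takes order $1/\delta$ samples in expectation. This guarantee does not say how sure the learner is when a particular run ends. We determine how much posterior confidence can be guaranteed, and the answer is a universal constant, $0.90438\ldots$. Any lower confidence can be guaranteed on every run at the same order of cost. For small $\delta$, guaranteeing this confidence or more makes the expected stopping time of every algorithm infinite. The constant is the same for Gaussian, Bernoulli and other exponential-family rewards, for any number of arms, for dependent priors, and for top-$m$ selection, ranking and thresholding. In particular, the familiar rule that stops at a 95% probability of being best has infinite expected duration under every sampling rule, whereas the 90% rule has finite expected duration under uniform sampling. We also find the exact order of the sample complexity when the posterior guarantee may fail on a given fraction of the runs.

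## 1 Introduction

In a multi-armed bandit, a learner faces several unknown reward distributions and decides, one observation at a time, which of them to sample. Best arm identification (BAI) asks for the distribution with the largest mean. In its fixed-confidence form, the learner also decides when to stop, and tries to stop early subject to a guarantee on its errors.

The cost depends heavily on the guarantee. The frequentist guarantee bounds the error by $\delta$ at every instance. Jang, Komiyama and Yamazaki (2024) showed that it forces an infinite expected stopping time when the instance comes from a Gaussian prior. They proposed to bound the error only on average over the prior, and proved that this costs order $1/\delta$ samples, up to a logarithm.

An average guarantee does not tell experimenters how far to trust the run in front of them. Indeed, the algorithm of Jang et al. ends its hardest runs with a guess. The Bayesian measure of trust is the posterior probability that the recommendation is right, and a standard stopping rule is built on it.

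**Example 1 (probability of being best).** Three versions of a web page have unknown conversion rates with independent uniform priors. Visitors are assigned to versions until one version has posterior probability at least 95% of being the best. Our results show that this experiment has infinite expected length, however the visitors are assigned, even though the prior is exactly right. With 90% in place of 95%, assigning visitors in turn gives a finite expected length.

We therefore ask which posterior error $\gamma$ can be guaranteed, and at what price. Let $z_*=1.30693\ldots$ be the positive solution of
$$e^{z^2/2}=z\int_0^z e^{x^2/2}\,dx,\qquad\text{and let}\qquad \gamma_*=1-\Phi(z_*)=0.0956\ldots,$$
where $\Phi$ is the standard normal distribution function. This paper makes three contributions.

- **First,** we show that the time needed to reach posterior error $\gamma$ has a tail of order at least $t^{-\kappa(\gamma)}$ under every sampling rule. The exponent is explicit and does not depend on the model. The mean can be made finite if and only if $\gamma>\gamma_*$ (Section 3).
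- **Second,** we prove a lower bound for all algorithms whose average error is at most $\delta$ and whose posterior error exceeds $\gamma$ on at most a fraction $\alpha$ of the runs (Section 4). Its order is
$$\frac1\delta\quad(\gamma>\gamma_*),\qquad \frac{1+\log(1+\delta/\alpha)}{\delta}\quad(\gamma=\gamma_*),\qquad \frac{(1+\delta/\alpha)^{1/\kappa(\gamma)-1}}{\delta}\quad(\gamma<\gamma_*).$$
- **Third,** we give an algorithm that matches this bound up to a constant factor in all three regimes (Section 5).

### 1.1 Related work

**Bayesian fixed-confidence BAI.** Huang, Hou and Tan (2026) removed the logarithmic gap of Jang et al. and allowed abstention. A. Russo and Pacchiano (2026) treated exponential families and dependent priors, including priors that vanish near ties. Both papers constrain only prior-averaged probabilities. In the model of Huang et al., an abstention budget below $\delta$ does not change the order of the cost. Under a posterior guarantee, this is the range in which the transition occurs.

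**Posterior stopping.** The probability of being best is a standard summary of online experiments (Scott, 2010), and posterior statements remain valid under optional stopping (Deng, Lu and Chen, 2016). D. Russo (2016) found its optimal convergence rate at a fixed instance. Shang et al. (2020) raised the threshold to obtain frequentist guarantees. Bayes tests for the sign of one parameter go back to Chernoff (1961), Bather (1962) and Lai (1988). Lerche (1986) showed that a constant posterior threshold is optimal when the sampling cost is proportional to the squared drift.

**Square-root boundaries.** The exponent $\beta(z)$ used below is classical. It governs how long a driftless Brownian motion or random walk stays within $\pm z\sqrt t$ (Breiman, 1967; Shepp, 1967; Greenwood and Perkins, 1983). The number $z_*$ also appears as a sharp martingale constant in Davis (1976). For one Gaussian parameter observed continuously, our tail exponent follows from these results by a change of measure. We have not seen its Bayesian consequence stated. The main work here is to show that adaptive sampling, further arms and non-Gaussian rewards cannot move the threshold, and to obtain the matching sample complexity.

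## 2 Problem setup

There are $k\ge2$ arms. Their mean vector $\mu$ is drawn from a known prior $H$, with density $h$, on $\mathcal M=I^k$. Given $\mu$, all rewards are independent. We consider two classes of models.

- **(G)** $I=\mathbb R$, arm $i$ has rewards $N(\mu_i,\sigma_i^2)$, and $H$ is any nondegenerate Gaussian law. This includes the model of Jang et al.
- **(E)** $I$ is a bounded open interval and $\log h$ is Lipschitz on $\mathcal M$. Either the rewards are Bernoulli and $I=(0,1)$, or each arm follows a regular one-parameter natural exponential family whose set of means contains the closure of $I$.

A *question* is a finite family of disjoint nonempty *cells* whose closures cover $\mathcal M$. Each cell is the intersection of $\mathcal M$ with finitely many open half-spaces. The correct answer $i^*(\mu)$ is the cell that contains $\mu$. We assume that *every arm matters*: some point of some cell can be moved into a different cell by changing any single one of its coordinates. BAI has the cells $\{\mu:\mu_i>\mu_j\text{ for all }j\ne i\}$. Top-$m$ selection, ranking, and comparing all arms with a threshold in $I$ are further examples.

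An algorithm consists of a sampling rule, a stopping time $\tau$ and a recommendation $J$. The $\sigma$-field $\mathcal F_t$ contains its random seed and its first $t$ observations. We write $\mathbb P,\mathbb E$ for the joint law under the prior, and $\mathbb P_\mu,\mathbb E_\mu$ for the law given $\mu$.

**Definition 1.** An algorithm is *$(\delta,\gamma,\alpha)$-correct* if $\tau<\infty$ almost surely,
$$\mathbb P(J\ne i^*(\mu))\le\delta,\qquad\text{and}\qquad \mathbb P\Big(\mathbb P(J\ne i^*(\mu)\mid\mathcal F_\tau)>\gamma\Big)\le\alpha .$$
Let $N^*(\delta,\gamma,\alpha)$ be the infimum of $\mathbb E\tau$ over such algorithms.

The case $\alpha=1$ is the problem of Jang et al. The case $\alpha=0$ requires posterior confidence $1-\gamma$ on almost every run.

**Terminology.** Let $N_i(t)$ count the pulls of arm $i$ among the first $t$. The *posterior error* is
$$\varepsilon_t=1-\max_a\mathbb P(i^*(\mu)=a\mid\mathcal F_t).$$
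*Uniform sampling* proceeds in rounds that pull every arm once, and $\bar\varepsilon_n$ is its posterior error after $n$ rounds. The standard normal density is $\varphi$.

Throughout, $\gamma\in(0,1/2)$ is fixed and $z=\Phi^{-1}(1-\gamma)$. Positive constants $c,C$ may change from line to line. They may depend on the model, the question and $\gamma$, but not on the algorithm, $\delta$, $\alpha$, $\mu$ or time.

We next define the exponent. For real $b$, the Kummer function
$$\phi_b(x)=1+\sum_{n\ge1}\frac{(-b)(1-b)\cdots(n-1-b)}{(2n)!}(2x^2)^n \tag{1}$$
is the even solution of $\frac12\phi''-\frac x2\phi'+b\phi=0$ with $\phi(0)=1$.

**Definition 2.** Let $\beta=\beta(z)$ be the smallest $b$ with $\phi_b(z)=0$, and let $\kappa=\kappa(\gamma)=\frac12+\beta(z)$.

Thus $\beta(z)$ is the principal Dirichlet eigenvalue of the Ornstein–Uhlenbeck operator on $(-z,z)$. We use the following standard Sturm–Liouville facts. The function $\beta$ is positive, strictly decreasing and locally Lipschitz. The function $\phi_{\beta(z)}$ is positive on $(-z,z)$, with simple zeros at $\pm z$. For $b<\beta(z)$, $\phi_b$ is positive on $[-z,z]$.

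Since $\phi_{1/2}(z)=e^{z^2/2}-z\int_0^ze^{x^2/2}dx$, the increasing function $\kappa(\gamma)$ equals $1$ exactly at $\gamma_*$. We also use $\psi_\lambda(x)=e^{-x^2/2}\phi_{\lambda-1/2}(x)$, which satisfies
$$\tfrac12\psi_\lambda''+\tfrac x2\psi_\lambda'+\lambda\psi_\lambda=0. \tag{2}$$

## 3 Limitation of posterior-threshold stopping

Fix an integer $n_0\ge0$, on which constants may also depend. The posterior-threshold rule with at least $n_0$ pulls per arm stops at
$$\tau_\gamma=\inf\{t:\ \min_iN_i(t)\ge n_0\text{ and }\varepsilon_t\le\gamma\}.$$
A lower bound needs some condition, since the prior itself might already be confident.

**Theorem 1.** Assume one of the following.

- (a) The model is (G) and $n_0\ge1$.
- (b) The question is BAI and $n_0\ge0$. Either the model is (G) with an i.i.d. prior, or the rewards are Bernoulli with a uniform prior and $\gamma<1/8$.
- (c) The model is (E) and $n_0$ is sufficiently large.

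Then every sampling rule satisfies
$$\mathbb P(\tau_\gamma>t)\ge c\,t^{-\kappa}\qquad(t\ge1).$$
Conversely, in every model there is $\eta>0$ such that, for every $n_0$, uniform sampling satisfies
$$\mathbb P(\tau_\gamma>t)\le C\,t^{-\min(\kappa,\,1+\eta)}\qquad(t\ge1).$$
Hence, under (a), (b) or (c), some sampling rule has $\mathbb E\tau_\gamma<\infty$ if and only if $\gamma>\gamma_*$.

The lower bound covers Thompson sampling, top-two rules and all other adaptive rules. The two bounds are proved in Appendices E and F. The following special case shows where the exponent comes from.

### 3.1 Special case: Gaussian arms sampled uniformly

Here a short argument applies to an arbitrary hypothesis about $\mu$. It adapts the comparison with half-spaces that Eldan (2015) used to prove Borell's noise stability inequality.

**Proposition 2.** Consider model (G) with unit reward variances, and let $\lambda$ be the smallest eigenvalue of the prior precision matrix. Let $q_n$ be the posterior probability of a Borel set $A\subset\mathbb R^k$ after $n$ rounds. If $q_0\in(\gamma,1-\gamma)$, then
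$$\mathbb P\big(\gamma<q_l<1-\gamma\text{ for all }l\le n\big)\ \ge\ \psi_\kappa(\Phi^{-1}(q_0))\,(1+n/\lambda)^{-\kappa}.$$

*Proof.* Embed the reward sums in a Brownian motion with drift $\mu$. The posterior probability $q_s$ becomes a continuous martingale with $d\langle q\rangle_s=|\mathrm{Cov}_s(\mathbf 1_A,\mu)|^2ds$. The posterior is Gaussian, with variance at most $1/(s+\lambda)$ in every direction. Among sets of a given probability, a half-space maximizes the covariance with a linear function. Therefore
$$d\langle q\rangle_s\le\frac{\varphi(\Phi^{-1}(q_s))^2}{s+\lambda}\,ds.$$
Let $F=\psi_\kappa\circ\Phi^{-1}$ on $[\gamma,1-\gamma]$. By (2), $\frac12\varphi(\Phi^{-1}(q))^2F''(q)=-\kappa F(q)$. So $F$ is concave, is at most $F(1/2)=1$, and vanishes at the endpoints. By Itô's formula, $(s+\lambda)^\kappa F(q_s)$ is a submartingale until $q_s$ leaves $(\gamma,1-\gamma)$. Optional stopping gives the claim. ∎

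For two arms with an i.i.d. prior and $A=\{\mu_1>\mu_2\}$, the bound on $d\langle q\rangle_s$ is an equality. The two parts of $\kappa=\frac12+\beta$ then have a simple reading. The gap is below $t^{-1/2}$ with prior probability of order $t^{-1/2}$. On such instances, the posterior avoids becoming confident by chance with probability of order $t^{-\beta}$.

## 4 Lower bound

We now consider all algorithms, with no minimum number of pulls. For $x\in[1,\infty]$ put
$$\Psi_\gamma(x)=\begin{cases}1,&\gamma>\gamma_*,\\ 1+\log x,&\gamma=\gamma_*,\\ x^{1/\kappa-1},&\gamma<\gamma_*.\end{cases}$$

**Theorem 3.** For every model and question there are $c,\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$ and $\alpha\in[0,1]$,
$$N^*(\delta,\gamma,\alpha)\ \ge\ \frac c\delta\,\Psi_\gamma\Big(1+\frac\delta\alpha\Big).$$
In particular, $N^*(\delta,\gamma,0)=\infty$ when $\gamma\le\gamma_*$.

**Sketch of the proof.** Near the boundary between two cells, the posterior is governed by a standardized statistic $Z$ with squared standard error $v$. We avoid arguing at a fixed instance, since a sampling rule tuned to that instance could bias $Z$ by pausing an arm whenever its average happens to be high. Instead we average over a small reference prior under which the empirical means are almost martingales. A corrected version of $v^{-\kappa}\psi_\kappa(Z)$ is then a submartingale under every sampling rule. So a nearly even posterior based on $n$ pulls of each relevant arm stays undecided for $t$ more steps with probability at least $c(n/t)^\kappa$.

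We must also stop the algorithm from escaping a tie by recommending a poorly explored third arm. We do this by placing the tie on the arm that the algorithm explores last. A suitable undecided state is then reached with probability of order $n^{-1/2}$. If $n$ is a small multiple of $\delta^{-2}$, an algorithm with average error $\delta$ must still be running in at least half of these cases. This gives
$$\mathbb P(\tau>t)+\alpha\ \ge\ c\,\delta\,(n/t)^\kappa\qquad(t\ge n),$$
and we sum over $t$. The full proof is in Appendices C and D.

## 5 Main algorithm

Algorithm 1 tolerates a posterior error that grows with time, an idea found in Lai (1988) and in A. Russo and Pacchiano (2026). Here the tolerance is capped at $\gamma$, so the stopping time can be unbounded, and its tail decides the cost.

> **Algorithm 1: Capped posterior threshold**
>
> **Input:** prior $H$, level $\gamma$, integers $T\le T'$ (possibly $T'=\infty$).
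>
> For $n=1,2,\ldots$:
> 1. Pull every arm once and compute $\bar\varepsilon_n$.
> 2. If $\bar\varepsilon_n\le\min(\gamma,\,n/T)$ or $n=T'$, stop and return an answer of largest posterior probability.

**Theorem 4.** For every model and question there are constants $C_0,C$ with the following property. Let $\delta\in(0,1)$ and $\alpha\in[0,1]$, with $\alpha>0$ if $\gamma\le\gamma_*$. Set
$$T=\lceil(C_0/\delta)^2\rceil,\qquad T'=\begin{cases}\infty,&\gamma>\gamma_*,\\ \lceil T(1+\delta/\alpha)^{1/\kappa}\rceil,&\gamma\le\gamma_*.\end{cases}$$
Then Algorithm 1 is $(\delta,\gamma,\alpha)$-correct, and
$$\mathbb E\tau\ \le\ \frac C\delta\,\Psi_\gamma\Big(1+\frac\delta\alpha\Big).$$

**Remark 1.** Theorems 3 and 4 determine $N^*$ up to a constant factor, uniformly in $\delta\le\delta_0$ and $\alpha$. Adding a 90% posterior guarantee on every run to the problem of Jang et al. leaves its cost at order $1/\delta$. Adding a 91% guarantee makes the cost infinite.

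**Remark 2.** The critical level does not depend on the prior being right. If the true prior has a density ratio to $H$ that is bounded above and below, every probability changes by at most a constant factor. Any two priors of class (E) on the same $\mathcal M$ are related in this way.

**Proof sketch of Theorem 4.** The key estimate is
$$\mathbb P(\bar\varepsilon_n>\gamma\text{ for all }T\le n\le t)\ \le\ C\,T^{-1/2}(t/T)^{-\min(\kappa,\,1+\eta)}.$$
Near a single boundary, we couple the statistic with a Brownian motion on dyadic blocks. The approximation errors are summable, so nothing is lost in the exponent. Instances near two boundaries, such as three-way ties, have prior mass of order $1/t$, which just fails to be summable. For these we show that the posterior has a fixed chance of becoming confident each time the sample size quadruples. This supplies the factor $t^{-\eta}$. The full proof is in Appendix F.

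## 6 Numerical values

The following values come from the series (1), not from simulation. The last column is the order of $N^*$ for small $\delta$ and $\alpha\le\delta/2$.

| Confidence $1-\gamma$ | $z$ | $\kappa$ | Sample complexity |
|---|---|---|---|
| 90% | 1.282 | 1.03 | $\delta^{-1}$ |
| 90.438…% | 1.307 | 1 | $\delta^{-1}\log(\delta/\alpha)$ |
| 95% | 1.645 | 0.75 | $\delta^{-1}(\delta/\alpha)^{0.33\ldots}$ |
| 99% | 2.326 | 0.56 | $\delta^{-1}(\delta/\alpha)^{0.78\ldots}$ |

## 7 Discussion and future work

The average error can be made arbitrarily small at finite expected cost. The posterior error on the worst runs behaves differently: once $\delta$ is small, it cannot be brought down to $\gamma_*$. This limit is the same in all the models and questions considered here.

We have not tracked how the multiplicative constants depend on the prior or on $k$, and adaptive sampling should improve them. We also do not know whether Proposition 2, which allows arbitrary Borel hypotheses, extends to all adaptive sampling rules. Finally, for priors that vanish at ties, we expect the critical level to depend on the order of vanishing.

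## Appendix A. Notation and preliminary facts

Let $Y_{i,1},Y_{i,2},\ldots$ be the successive rewards of arm $i$, and $\hat\mu_{i,n}$ the average of the first $n$. We write $\hat\mu$ for the current vector of empirical means. Under any sampling rule, the posterior is a fixed function of the *data*, meaning the counts and the empirical means.

Let $V_i(x)$ be the reward variance of arm $i$ at mean $x$. Put $\rho(\mu)=\min\{1,\mathrm{dist}(\mu,\partial\mathcal M)\}$ in model (E), and $\rho(\mu)=(1+|\mu|)^{-2}$ in model (G). In all our models, for $p\ge2$,
$$c\rho(\mu)\le V_i(\mu_i)\le C,\qquad \mathbb E_\mu|Y_{i,1}-\mu_i|^p\le C_pV_i(\mu_i). \tag{3}$$
The centred rewards have uniformly bounded exponential moments near zero, so
$$\mathbb P_\mu\big(|\hat\mu_{i,n}-\mu_i|\ge x/\sqrt n\big)\le Ce^{-cx}\qquad(x\ge0). \tag{4}$$

A *wall* is a hyperplane that meets $\mathcal M$ and bounds one of the half-spaces defining the cells. Each connected component of $\mathcal M$ minus the walls lies in one cell. A *simple tie* is a point of $\mathcal M$ that lies on exactly one wall and in the closures of two cells. That wall is a defining hyperplane of both cells, so they lie on opposite sides of it.

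The assumption that every arm matters holds on an open set of points. Choose $\mu^*$ in this set and on no wall, such that the $k$ axis-parallel lines through it avoid all intersections of two walls. The line in direction $j$ then contains a simple tie $\mu^{(j)}$, and the equation of its wall involves coordinate $j$.

## Appendix B. Normal approximation of the posterior

**Lemma 5.** Let $\mu\in\mathcal M$ and $\emptyset\ne S\subset\{1,\ldots,k\}$, and suppose that $N_i\ge n\ge1$ for $i\in S$. Let $\mathcal N$ be the product over $i\in S$ of the laws $N(\hat\mu_i,V_i(\mu_i)/N_i)$. The total variation distance between $\mathcal N$ and the posterior of the coordinates in $S$ is at most
$$C\Big(\max_{i\in S}\frac{|\hat\mu_i-\mu_i|}{V_i(\mu_i)}+\frac1{\sqrt{n\rho(\mu)}}+\mathcal N(\mathbb R^S\setminus I^S)\Big).$$
In model (G), we assume that the empirical means of the sampled arms outside $S$ are bounded by a constant, on which $C$ may depend.

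*Proof.* Let $d$ be a sufficiently large constant times the sum of the first two terms. We may assume that $d$ is small.

Multiply the prior by the likelihood of the arms outside $S$ and integrate out their means. This gives a function $\tilde h$ on $I^S$. In model (E), $\log\tilde h$ has the Lipschitz constant of $\log h$, and we extend it to a Lipschitz function on $\mathbb R^S$.

In model (G), $\tilde h$ is proportional to a Gaussian density and $|\nabla\log\tilde h(x)|\le C(1+|x|)$. This follows from the Schur complement formula: for a fixed positive definite $\Lambda$, the matrices $(\Lambda+D)^{-1}$ and $(\Lambda+D)^{-1}D$ are bounded over all diagonal $D\succeq0$.

The likelihood of arm $i\in S$ at mean $x_i$ is proportional to
$$\exp\Big(-N_i\int_{\hat\mu_i}^{x_i}\frac{u-\hat\mu_i}{V_i(u)}\,du\Big).$$
Substitute $x_i=\hat\mu_i+w_i\sqrt{V_i(\mu_i)/N_i}$. Let $f(w)$ be the product of these likelihoods and $\tilde h(x)/\tilde h(\hat\mu_S)$.

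In model (E), $V_i$ is Lipschitz on a fixed interval containing $I$ and $\hat\mu_i$, because $d$ is small. By (3), $|V_i(u)/V_i(\mu_i)-1|\le d(1+|w_i|)$ on the range of integration. So $N_i$ times the integral lies between
$$\frac{w_i^2}{2(1+d(1+|w_i|))}\quad\text{and}\quad\frac{w_i^2}{2(1-d(1+|w_i|))_+}.$$
The logarithm of the prior factor is at most $d|w|$ in absolute value. In model (G), the likelihood is exactly $e^{-|w|^2/2}$, and the corresponding bound is $d(|w|+|w|^2)$.

In both models, for $x\in I^S$, we get $f(w)\le Ce^{-2|w|}$. When $|w|\le d^{-1/3}$, we also get $|\log f(w)+|w|^2/2|\le Cd(1+|w|)^3$. Hence $|f(w)-e^{-|w|^2/2}|\le Cd\,e^{-|w|}$ for all $x\in I^S$. Integrating and normalizing proves the lemma. ∎

## Appendix C. Ties persist under every sampling rule

Fix a simple tie $\mu^0$. Write its wall as $\{g=0\}$, where $g(x)=\sum_{i\in S}a_i(x_i-\mu^0_i)$ and all $a_i\ne0$. Fix any $\omega>0$ such that the cube $K=\{x:\|x-\mu^0\|_\infty\le2\omega\}$ lies in $\mathcal M$ and meets no other wall.

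Let $\mathbb Q$ be the joint law when the prior is replaced by the one on $K$ under which the natural parameters are independent and uniform. Then $\mathbb Q\le C\mathbb P$. The posterior error $\varepsilon_t$ is still computed from $H$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the entire reward sequences of the arms outside $S$.

For the current data, set
$$m=\min_{i\in S}N_i,\qquad v=\sum_{i\in S}\frac{a_i^2V_i(\hat\mu_i)}{N_i},\qquad Z=\frac{g(\hat\mu)}{\sqrt v}.$$
In the definition of $v$, we modify $V_i$ outside $[\mu_i^0-\omega,\mu_i^0+\omega]$ so that it is smooth on $\mathbb R$, bounded above and away from zero, with bounded derivatives. Then $v\asymp1/m$. Let $\zeta_n$ be the first time at which $m=n$. We call the data

- *centred* if $\|\hat\mu_S-\mu^0_S\|_\infty\le\omega/2$ and $|Z|\le z/2$;
- *balanced* if $\|\hat\mu_S-\mu^0_S\|_\infty\le\omega$ and $|Z|\le z-m^{-1/3}$.

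Lemma 5 has two consequences.

**(P1)** Suppose that $\|\hat\mu_S-\mu_S^0\|_\infty\le\omega$ and the other empirical means are bounded. Then the posterior probability of $\{g>0\}$ is $\Phi(Z)+O(m^{-1/2})$. To see this, apply the lemma at the point $(\hat\mu_S,\mu^0_{S^c})$. In particular, for balanced data and large $m$, both sides of the wall have posterior probability below $1-\gamma$.

**(P2)** Suppose that all arms have at least $n_1$ pulls and $\|\hat\mu-\mu^0\|_\infty\le\omega$. Then the posterior mass outside $K$ is $O(n_1^{-1/2})$. To see this, apply the lemma to all arms at the point $\hat\mu$. If the data are also balanced and $n_1$ is large, then (P1) gives $\varepsilon_t>\gamma$.

**Lemma 6 (persistence).** There are $c>0$ and $n_1$ such that the following holds for every sampling rule and all $t\ge n\ge n_1$. On the event that $\zeta_n<\infty$ and the data at time $\zeta_n$ are centred,
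$$\mathbb Q\big(\text{the data are balanced at all times in }[\zeta_n,\zeta_n+t]\ \big|\ \mathcal G_{\zeta_n}\big)\ \ge\ c\,(n/t)^\kappa .$$

The proof corrects a harmonic function of the limiting diffusion, a device familiar from random walks in cones (Denisov and Wachtel, 2015).

*Proof.* **Step 1: one pull.** Suppose that arm $i\in S$ is about to be pulled, with $N_i=N$, $\hat\mu_i=y$ and $|y-\mu_i^0|\le\omega$. Let $A_i$ be its log-partition function. Under $\mathbb Q$ the arms are independent. So, given $\mathcal G_t$, the natural parameter $\theta$ has density proportional to $e^{N(\theta y-A_i(\theta))}$ on a fixed compact interval. On that interval $A_i''\asymp1$, and the mode is bounded away from the endpoints.

Consequently $\mu_i-y=A_i'(\theta)-y$ has conditional second moment $O(1/N)$. Its conditional mean is $1/N$ times the difference of the densities at the two endpoints, as in Diaconis and Ylvisaker (1979), so it is exponentially small in $N$. The increment $D=(Y_{i,N+1}-y)/(N+1)$ of $\hat\mu_i$ therefore has conditional moments
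$$\mathbb E_{\mathbb Q}D=O(N^{-3}),\qquad \mathbb E_{\mathbb Q}D^2=\frac{V_i(y)}{N^2}+O(N^{-5/2}),\qquad \mathbb E_{\mathbb Q}|D|^3=O(N^{-3}). \tag{5}$$

**Step 2: a drift formula.** Let $f$ be smooth with compact support, and let $\chi$ be smooth and bounded with bounded derivatives. For $\lambda>0$ put
$$G(x,v)=v^{-\lambda}f(x/\sqrt v),\qquad F=\chi(\hat\mu_S)\,G(g(\hat\mu),v).$$
Then $|\partial_x^p\partial_v^qG|\le Cv^{-\lambda-p/2-q}$ for each fixed $p,q$. Let $b=a_i^2V_i(y)/N^2\asymp N^{-2}$, and note that $1/N\le Cv$.

First increase the count $N$ by one, keeping the means fixed. This decreases $v$ by $b+O(N^{-3})$, so it changes $F$ by $-b\chi G_v+O(N^{-2}v^{-\lambda})$.

Next add $D$ to $\hat\mu_i$. The derivatives of $v$ with respect to $\hat\mu_i$ are $O(v)$. Hence, for $p\le3$, the $p$-th derivative of $F$ with respect to $\hat\mu_i$ is $O(v^{-\lambda-p/2})$ everywhere. The second derivative at $y$ equals $a_i^2\chi G_{xx}+O(v^{-\lambda-1/2})$. By Taylor's theorem and (5), this move changes $F$ in expectation by $\frac b2\chi G_{xx}+O(N^{-2}v^{-\lambda-1/2})$.

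Adding the two moves, the conditional expected increment of $F$ is
$$b\,v^{-\lambda-1}\Big[\chi(\hat\mu_S)\big(\tfrac12f''(Z)+\tfrac Z2f'(Z)+\lambda f(Z)\big)+O(\sqrt v)\Big]. \tag{6}$$
Pulls outside $S$ leave $F$ unchanged.

**Step 3: a submartingale.** Choose smooth compactly supported functions $f_1,f_2$ such that

- $f_1=\psi_\kappa$ on $[-z,z]$ and $f_1\le0$ elsewhere;
- $f_2=\psi_{\kappa-1/8}$ on $[-z,z]$ and $f_2\ge0$ elsewhere.

The facts after Definition 2 make this possible and give $f_2\ge c$ on $[-z,z]$. Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ within sup-distance $\omega/2$ of $\mu_S^0$ and vanishes beyond sup-distance $\omega$. Define
$$U=\chi(\hat\mu_S)\,v^{-\kappa}f_1(Z)-v^{-\kappa+1/4}f_2(Z).$$

Suppose that $U>0$ and $m\ge n_1$, with $n_1$ large. Then $\chi>0$, $|Z|<z$ and $\psi_\kappa(Z)\ge cv^{1/4}$. Thus $|Z|\le z-cv^{1/4}$, and the data are balanced.

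Apply (6) to both terms of $U$, using the constant function $1$ in place of $\chi$ for the second. By (2), the expected increment of $U$ under a pull in $S$ is
$$b\,v^{-\kappa-1}\Big[\tfrac18v^{1/4}f_2(Z)+O(\sqrt v)\Big]\ \ge\ 0.$$
So $U$, started at $\zeta_n$ and stopped when it first becomes nonpositive, is a $\mathbb Q$-submartingale.

For centred data at $\zeta_n$ we have $U\ge cn^\kappa$. During the next $t$ steps, $m\le2t$ and $|U|\le Ct^\kappa$. Optional stopping shows that $U$ stays positive throughout with conditional probability at least $c(n/t)^\kappa$. ∎

## Appendix D. Proof of Theorem 3

Take a $(\delta,\gamma,\alpha)$-correct algorithm and continue it by uniform sampling after $\tau$. Every arm is then pulled infinitely often, almost surely. We apply Appendix C to the ties $\mu^{(1)},\ldots,\mu^{(k)}$ with a common $\omega$, and index the resulting objects by $j$ when needed.

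For the tie $\mu^{(j)}$, let $\mathcal A_j\in\mathcal G_{\zeta_n}$ be the event that

- at time $\zeta_n$, the data are centred and every arm has at least $n_1$ pulls; and
- $|\hat\mu_{i,l}-\mu_i^{(j)}|\le\omega$ for all $i\notin S_j$ and $l\ge n_1$.

**Lemma 7.** For every sufficiently large $n_1$ there is $c_1>0$ such that, for all sufficiently large $n$, some $j$ satisfies $\mathbb Q_j(\mathcal A_j)\ge c_1n^{-1/2}$. Neither $c_1$ nor the thresholds depend on the algorithm.

*Proof.* Let $B\subset\mathcal M$ be a closed cube around $\mu^*$. Take it so small that, for every $x\in B$ and every $j$, the line through $x$ in direction $j$ crosses $\{g_j=0\}$ within sup-distance $\omega/8$ of $\mu^{(j)}$. Let $\Gamma_j(x)$ be the segment of this line within distance $s/\sqrt n$ of the crossing point.

Choose the constant $s>0$ so small that the following holds for large $n$. If $m=n$, $x'\in\Gamma_j(x)$, and $|\hat\mu_i-x_i'|\le2s/\sqrt n$ for all $i\in S_j$, then the data are centred.

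There is $p>0$ such that, for large $n$ and uniformly for $\mu_i$ in a fixed compact subset of $I$,
$$\mathbb P_\mu\Big(\sup_{l\ge n}|\hat\mu_{i,l}-\mu_i|\le s/\sqrt n\Big)\ge2p. \tag{7}$$
Indeed, take any convergent sequence of means. By Donsker's theorem for triangular arrays and the Hájek–Rényi inequality, $\sqrt n$ times the supremum converges in law to a multiple of $\sup_{u\ge1}|W_u|/u$, where $W$ is a Brownian motion. By time inversion, the last variable has the law of $\sup_{u\le1}|W_u|$, which is arbitrarily small with positive probability.

For $x\in B$, let $E_i$ be the event that $|\hat\mu_{i,l}-x_i|$ is at most $\omega/2$ for all $l\ge n_1$ and at most $s/\sqrt n$ for all $l\ge n$. By (4) and (7), $\mathbb P_x(E_i)\ge p$ when $n_1$ is large.

Let $L_j$ be the event that, at some time, arm $j$ is the only arm with fewer than $n_1$ pulls. Put
$$D_j=L_j\cap\{|\hat\mu_{j,n_1}-x_j|\le\omega/2\}\cap\bigcap_{i\ne j}E_i.$$
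For almost every $x$, one of the events $L_j$ occurs almost surely, so $\sum_j\mathbb P_x(D_j)\ge p^k$. Fix $j$ for which the average of $\mathbb P_x(D_j)$ over $x\in B$ is at least $p^k/k$.

The event $D_j$ involves only the first $n_1$ rewards of arm $j$. On $D_j$, their likelihood ratio between $x'\in\Gamma_j(x)$ and $x$ is at least $e^{-Cn_1}$. Hence $\mathbb P_{x'}(D_j)\ge c\,\mathbb P_x(D_j)$.

The later rewards of arm $j$ are independent of $D_j$ under $\mathbb P_{x'}$. Applying (7) to them shows that, with conditional probability at least $2p$,
$$|\hat\mu_{j,l}-x'_j|\le\frac{s}{\sqrt{n-n_1}}+\frac{Cn_1}{n}\le\frac{2s}{\sqrt n}\qquad\text{for all }l\ge n.$$
This event and $D_j$ together imply $\mathcal A_j$. In particular, $j\in S_j$ and $L_j$ ensure that every arm has $n_1$ pulls by time $\zeta_n$. Thus $\mathbb P_{x'}(\mathcal A_j)\ge c\,\mathbb P_x(D_j)$.

Finally, integrate over $x'\in\Gamma_j(x)$ and $x\in B$. The segments have length $2s/\sqrt n$, and the reference prior has density bounded below on them. This proves the lemma. ∎

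Fix $n_1$ large enough for (P2) and Lemmas 6 and 7. On $\mathcal A_j$ we have $\varepsilon_{\zeta_n}>\gamma$, by (P2). On $\{\tau\le\zeta_n\}$, the recommendation is $\mathcal F_{\zeta_n}$-measurable, so its conditional error given $\mathcal F_{\zeta_n}$ is at least $\varepsilon_{\zeta_n}$. Therefore
$$\mathbb Q_j(\mathcal A_j,\ \tau\le\zeta_n)\le C\,\mathbb P(\varepsilon_{\zeta_n}>\gamma,\ \tau\le\zeta_n)\le C_1\delta.$$
Take $n=\lfloor(c_1/(2C_1\delta))^2\rfloor$, which is large when $\delta\le\delta_0$, and take $j$ from Lemma 7. Then
$$\mathbb Q_j(\mathcal A_j,\ \tau>\zeta_n)\ge C_1\delta. \tag{8}$$
Since $\zeta_n\ge n$ and $\mathbb Q_j\le C\mathbb P$, this gives $\mathbb E\tau\ge c\delta n\ge c/\delta$. That proves the theorem when $\gamma>\gamma_*$, and also when $\delta/\alpha$ is at most a constant.

The event in (8) belongs to $\mathcal G_{\zeta_n}$. By Lemma 6 and (P2), with conditional probability at least $c(n/t)^\kappa$, the posterior error stays above $\gamma$ throughout $[\zeta_n,\zeta_n+t]$. In that case either $\tau>t$ or $\varepsilon_\tau>\gamma$. The second possibility has $\mathbb P$-probability at most $\alpha$. Hence
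$$\mathbb P(\tau>t)\ge c_2\delta(n/t)^\kappa-\alpha\qquad(t\ge n).$$
For $t\le n(c_2\delta/(2\alpha))^{1/\kappa}$, the right side is at least half of its first term. When $\delta/\alpha$ is large, summing over this range gives $c\delta^{-1}\log(\delta/\alpha)$ if $\kappa=1$, and $c\delta^{-1}(\delta/\alpha)^{1/\kappa-1}$ if $\kappa<1$. For $\alpha=0$ the sum diverges. ∎

## Appendix E. Proof of the lower bound in Theorem 1

**Step 1: rewards that never settle the question.** We first find a simple tie $\mu^0$, a number $\gamma'>\gamma$, and deterministic sequences $y_{i,1},y_{i,2},\ldots$ in the supports of the reward laws, with two properties:

- the partial sums $\sum_{l\le n}(y_{i,l}-\mu_i^0)$ are bounded;
- with these rewards, the posterior error is at least $\gamma'$ whenever all counts are at least $n_0$.

In case (a), take any simple tie. Choose the first reward of each arm so that the posterior mean after these $k$ rewards is $\mu^0$, and let all later rewards of arm $i$ equal $\mu_i^0$. The posterior mean stays at $\mu^0$, which belongs to no cell. By convexity and Gaussian symmetry, every cell has posterior probability at most $1/2$.

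In case (b) with Gaussian priors of common mean $\nu$, take $\mu^0=(\nu,\nu,\nu-3,\ldots,\nu-k)$ and $y_{i,l}=\mu_i^0$. The first two posterior means always equal $\nu$ and the others are no larger. The same argument applies.

In case (b) with Bernoulli rewards, take $\mu^0=(\frac12,\frac12,\frac13,\ldots,\frac1k)$. Arms 1 and 2 produce $1,0,1,0,\ldots$, and arm $i\ge3$ repeats $i-1$ zeros followed by a one. The posteriors are independent Beta laws. Each gives mass at least $1/4$ to $(0,1/2]$, and those of arms 1 and 2 give mass at least $1/2$ to $[1/2,1)$. So every arm is best with posterior probability at most $7/8$.

In case (c), take any simple tie. For each arm, fix a support point on each side of $\mu_i^0$ and choose between them greedily to keep the partial sums bounded. Then $|Z|\le Cm^{-1/2}$. By (P1) and (P2), the posterior error is at least $\frac12-Cn_0^{-1/2}$.

**Step 2: stability.** Let $\bar y_{i,n}$ be the average of $y_{i,1},\ldots,y_{i,n}$. Call data *$d$-close* if all counts are at least $n_0$ and $|\hat\mu_i-\bar y_{i,N_i}|\le d$ for every sampled arm. In the notation of Appendix C, we claim the following.

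1. There is $d_0>0$ such that, for $d_0$-close data, every cell that meets both sides of $\{g=0\}$ has posterior probability below $1-\gamma$.
2. For every $n$ there is $d_n>0$ such that $d_n$-close data with $m\le n$ have posterior error above $\gamma$.

Suppose that a claim fails. Then there are a cell and a sequence of $d$-close data, with $d\to0$, along which the cell has posterior probability at least $1-\gamma$. Pass to a subsequence on which the counts tend to infinity on a set $R$ of arms and are constant elsewhere.

By Lemma 5, the posterior of $\mu_R$ concentrates at $\mu^0_R$. Given $\mu_R$, the other coordinates have density proportional to $h(\mu_R,\cdot)$ times their likelihood. By dominated convergence, the posteriors converge weakly to a law that has a density on the affine space $\{x:x_R=\mu_R^0\}$. The posteriors based on the rewards $y$, with the same counts, have the same limit.

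This limit charges a wall only if the wall contains that affine space. Since $\mu^0$ is a simple tie, the wall must be $\{g=0\}$, and we must have $S\subset R$. In claim 1, this wall is not a defining hyperplane of the cell. In claim 2, $S\not\subset R$. In both cases the boundary of the cell is null for the limit. Its limiting probability is then both at least $1-\gamma$ and at most $1-\gamma'$, a contradiction.

**Step 3: conclusion.** Choose $\omega\le d_0/2$ as in Appendix C, then a large constant $n$, and then $d=\min(d_0,d_n,1/n)$. Let
$$E_i=\{|\hat\mu_{i,l}-\bar y_{i,l}|\le d\text{ for all }l\ge1\},\qquad E=\bigcap_iE_i.$$
We have $\mathbb Q(E)>0$. To see this, fix $\mu$ within sup-distance $d/4$ of $\mu^0$ and take $l_0$ large. With positive probability, the first $l_0$ rewards of each arm are within $d/4$ of the prescribed ones. Independently, by the strong law, with positive probability $|\sum_{l_0<l'\le l}(Y_{i,l'}-\mu_i)|\le dl/4$ for all $i$ and $l>l_0$. Together with the bounded partial sums from Step 1, these events imply $E$.

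On $E$, claim 2 shows that the rule does not stop while $m\le n$. If $\zeta_n=\infty$, it never stops. Otherwise, at time $\zeta_n$ we have $|\hat\mu_i-\mu_i^0|\le C/n$ for $i\in S$, so the data are centred. Thus $E\cap\{\zeta_n<\infty\}$ is contained in the $\mathcal G_{\zeta_n}$-measurable event
$$\mathcal A=\{\zeta_n<\tau_\gamma,\ \text{the data at }\zeta_n\text{ are centred}\}\cap\bigcap_{i\notin S}E_i.$$
On $\mathcal A$, any later balanced data with all counts at least $n_0$ are $d_0$-close. By claim 1 and (P1), they do not trigger the rule. Lemma 6 now gives
$$\mathbb Q(\tau_\gamma>t)\ge c\,\mathbb Q(E)\,(n/t)^\kappa\qquad(t\ge n).$$
The event $E$ does not depend on the sampling rule, and $\mathbb Q\le C\mathbb P$. Smaller $t$ follow by monotonicity. ∎

## Appendix F. Proofs of the upper bounds

Sampling is uniform throughout this appendix. For integers $T\le t$, let $\mathcal E(T,t)$ be the event that $\bar\varepsilon_n>\gamma$ for all $n\in[T,t]$.

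**Proposition 8.** There is $\eta>0$ such that, for all $1\le T\le t$ and $y\in(0,1]$,
$$\mathbb P(\bar\varepsilon_t>y)\le C\,t^{-1/2}\log(e/y), \tag{9}$$
$$\mathbb P(\mathcal E(T,t))\le C\,T^{-1/2}(t/T)^{-\min(\kappa,\,1+\eta)}. \tag{10}$$

Taking $T=\max(1,n_0)$ in (10) gives the upper bound in Theorem 1.

### F.1 Proof of Theorem 4

Let $\nu=\tau/k$ be the number of rounds. For $1\le n<T$, the event $\nu>n$ implies $\bar\varepsilon_n>\gamma n/T$. Summing (9) gives $\mathbb E\min(\nu,T)\le C_0\sqrt T$. We take $C_0$ at least as large as the constant in (10).

Since $\bar\varepsilon_\nu\le\min(\nu,T)/T$, the average error is at most $C_0/\sqrt T\le\delta$. For $n\ge T$, (10) gives
$$\mathbb P(\nu>n)\le\mathbb P(\mathcal E(T,n))\le\delta\,(n/T)^{-\min(\kappa,\,1+\eta)}.$$
If $\gamma>\gamma_*$, the algorithm stops only when $\bar\varepsilon_\nu\le\gamma$. The exponent above exceeds 1, so $\mathbb E\nu\le C_0\sqrt T+C\delta T\le C/\delta$.

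If $\gamma\le\gamma_*$, the event $\bar\varepsilon_\nu>\gamma$ implies $\mathcal E(T,T')$, whose probability is at most $\delta/(1+\delta/\alpha)\le\alpha$. Summing the tail over $T\le n<T'$ gives $\mathbb E\nu\le C\delta^{-1}\Psi_\gamma(1+\delta/\alpha)$. ∎

### F.2 Four lemmas

Let $\Delta=\Delta(\mu)$ be the distance from $\mu$ to the nearest wall. Let $r=r(\mu)$ be the minimum of $\rho=\rho(\mu)$ and the distances to all other walls.

**Lemma 9 (volume).** For $a,b>0$, we have $H(\Delta\le a)\le Ca$ and $H(\Delta\le a,\ r\le b)\le Cab$.

*Proof.* A slab of half-width $a$ has prior mass at most $Ca$. Slabs of half-widths $a,b$ around two fixed nonparallel hyperplanes intersect in mass at most $Cab$. Around distinct parallel hyperplanes they are disjoint unless $\max(a,b)\ge c$, so the same bound holds. Apply this to the walls and, in model (E), to the faces of $\mathcal M$. In model (G), also use $\mathbf 1\{\rho\le b\}\le b(1+|\mu|)^2$ and the fact that $(1+|\mu|)^2h(\mu)$ has bounded one-dimensional marginals. ∎

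**Lemma 10 (far from the walls).** For $x\ge0$ and $y\in(0,1]$,
$$\mathbb P(\bar\varepsilon_t>y,\ \Delta\ge x/\sqrt t)\le Cy^{-1}t^{-1/2}e^{-cx}.$$

*Proof.* Let $\tilde\mu$ be the projection onto $\overline{\mathcal M}$ of the empirical mean after $t$ rounds, and let
$$D=\{|\tilde\mu-\mu|\ge\tfrac12\max(\Delta(\mu),x/\sqrt t)\}.$$
By (4) and Lemma 9, $\mathbb P(D)\le Ce^{-cx}\,\mathbb Ee^{-c\Delta\sqrt t}\le Ct^{-1/2}e^{-cx}$.

Let $B$ be the event that the segment $[\mu,\tilde\mu]$ meets a wall. Its posterior probability is at least $\bar\varepsilon_t$. Let $A$ be the observable event $\{\Delta(\tilde\mu)\ge x/(2\sqrt t)\}$. Then $\{\Delta(\mu)\ge x/\sqrt t\}\subset A\cup D$ and $A\cap B\subset D$. The probability in the lemma is therefore at most $\mathbb P(D)+y^{-1}\mathbb P(A\cap B)\le2y^{-1}\mathbb P(D)$. ∎

In the next two proofs, $W_n$ is the vector with coordinates $\sqrt{n/V_i(\mu_i)}\,(\hat\mu_{i,n}-\mu_i)$. By (3), its standardized summands have $p$-th moments at most $C_p\rho^{1-p/2}$. The first two error terms of Lemma 5 are at most $C(1+|W_n|)/\sqrt{n\rho}$.

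**Lemma 11 (any instance).** There is $\xi\in(0,1]$ such that, for every $\mu$,
$$\mathbb P_\mu(\mathcal E(T,t))\le C\Big(\frac{\max(T,1/\rho)}{t}\Big)^{\xi}.$$

*Proof.* We first find constants $M$ and $p>0$ with the following property. If $n\rho\ge M$ and $|W_n|^2\le4k$, then $\bar\varepsilon_{4n}\le\gamma$ with conditional probability at least $p$.

Rescale space into the coordinates of $W_{4n}$. Choose a large radius $R$, and then a side length $A$ much larger than $R$ times the number of walls. If $M$ is large, the rescaled $\mathcal M$ contains a cube of side $A$ that contains the origin. The points of this cube within distance $R+1$ of a given hyperplane have volume at most $C(R+1)A^{k-1}$. So the cube contains a ball of radius $R+1$ that meets no wall.

If $W_{4n}$ falls in the concentric unit ball, Lemma 5 gives
$$\bar\varepsilon_{4n}\le C\,\Pr(|N(0,I_k)|>R)+CA/\sqrt M\le\gamma,$$
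provided $R$ and then $M$ are large. The vector $W_{4n}-W_n/2$ is independent of the past and has independent centred coordinates of variance $3/4$. The Berry–Esseen theorem applies to each with error $C/\sqrt M$. For large $M$, the unit ball is therefore hit with probability at least a constant $p$.

Now let $\Lambda_n=1+p|W_n|^2/(4k)$. We have $\mathbb E_\mu[|W_{4n}|^2\mid W_n]=|W_n|^2/4+3k/4$. If $|W_n|^2>4k$, the conditional mean of $\Lambda_{4n}$ is at most $\frac{1+p/2}{1+p}\Lambda_n$. Otherwise, the conditional mean of $\Lambda_{4n}\mathbf 1\{\bar\varepsilon_{4n}>\gamma\}$ is at most $1-p+p/2$.

So the mean of $\Lambda$, killed once the posterior error is at most $\gamma$, contracts by a fixed factor at each quadrupling. Start at $n=\max(T,\lceil M/\rho\rceil)$, where $\mathbb E_\mu\Lambda_n\le2$, and iterate up to $t$. Since $\Lambda\ge1$, the lemma follows. ∎

The next proof uses the following theorem of Sakhanenko (1985). For $p>2$, independent centred variables $X_1,\ldots,X_n$ can be coupled with independent centred normal variables $G_1,\ldots,G_n$ of the same variances so that
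$$\mathbb E\max_{m\le n}\Big|\sum_{l\le m}(X_l-G_l)\Big|^p\le C_p\sum_{l\le n}\mathbb E|X_l|^p,$$
where $C_p$ depends only on $p$.

**Lemma 12 (near one wall).** Let $s=\max(T,\lceil r^{-2}\rceil)$ and $x=\Delta\sqrt t$. If $s\le t$, then
$$\mathbb P_\mu(\mathcal E(T,t))\le C\,\mathbb P_\mu(\mathcal E(T,s))^{1/2}\,(s/t)^{\beta}\,\big(e^{-cx^2}+s/t\big).$$

*Proof.* Write the nearest wall as $\{g=0\}$, with $g$ affine and $|\nabla g|=1$. Let $Y_l$ be the reward vector of round $l$, and let $\sigma^2$ be the variance of $g(Y_l)$. Put $X(n)=\sum_{l\le n}g(Y_l)/\sigma$ and interpolate linearly. This walk has unit variance per step and drift $\vartheta=g(\mu)/\sigma$, where $|\vartheta|\ge c\Delta$.

Let $n_j=2^js$, and let $j^*$ be the largest $j$ with $n_j\le t$. Block $j\ge1$ is $[n_{j-1},n_j]$. Note that $n_j\rho\ge n_jr^2\ge2^j$. Independently on each block, use Sakhanenko's theorem to couple the increments of $X$ with those of a Brownian motion $B$ of drift $\vartheta$. Call block $j$ *good* if

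- $|W_n|\le2^{j/4}$ at all integers $n$ in the block; and
- the increments of $X$ and $B$ from $n_{j-1}$ differ by at most $2^{-j/4}\sqrt{n_j}$ throughout the block.

By the Rosenthal and Doob inequalities, the first condition fails with probability at most $C_p2^{-pj/4}$. By Sakhanenko's theorem and a union bound for the Brownian bridges between integers, the second fails with probability at most
$$C_p2^{pj/4}(n_j\rho)^{1-p/2}\le C_p2^{j(1-p/4)}.$$
We also declare the indices $0\le j<j_0$ bad, where $j_0$ is a large constant. Taking $p$ large, index $j$ is bad with probability at most $C2^{-2(\beta+1)j}$. This event is determined by time $n_j$.

The open ball of radius $r$ around $\mu$ lies in $\mathcal M$ and meets no wall other than $\{g=0\}$. On a good block, the normal law of Lemma 5 has mass at most $C2^{-j/4}$ outside this ball. Hence
$$\bar\varepsilon_n\le\Phi(-|X(n)|/\sqrt n)+C2^{-j/4}.$$
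On $\mathcal E(T,t)$, it follows that $|X(u)|\le(z+C2^{-j/4})\sqrt u$ throughout each good block $j\le j^*$.

Suppose that $\mathcal E(T,t)$ holds and that the last bad index up to $j^*$ is $i\le j^*-3$. Let $\tilde B(u)=X(n_i)+B(u)-B(n_i)$. The coupling errors form a geometric sum, so
$$|\tilde B(u)|\le z_j\sqrt u\quad\text{on block }j\text{ for }i<j\le j^*,\qquad z_j=z+C2^{-j/4}. \tag{11}$$
We bound the probability of (11) given the past at time $n_i$. On this event, the Girsanov density with respect to zero drift is at most
$$\exp\big(C|\vartheta|\sqrt{n_{j^*}}-\vartheta^2n_{j^*}/4\big)\le Ce^{-cx^2}.$$

With zero drift, $e^{-w/2}\tilde B(e^w)$ is an Ornstein–Uhlenbeck process with generator $\frac12\partial_y^2-\frac y2\partial_y$. After block $i+1$, its surviving density is at most $C\varphi$. Each later block lasts $\log2$ in the time $w$, and the semigroup killed at $\pm z_j$ has norm $2^{-\beta(z_j)}$ on $L^2(\varphi)$. Since $\sum_j|\beta(z_j)-\beta(z)|\le C$, the conditional probability of (11) is at most $Ce^{-cx^2}2^{-\beta(j^*-i)}$.

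By Cauchy–Schwarz, the probability that $\mathcal E(T,s)$ holds and $i$ is bad is at most $C\,\mathbb P_\mu(\mathcal E(T,s))^{1/2}2^{-(\beta+1)i}$. Multiply by the preceding bound when $i\le j^*-3$, and by 1 otherwise. Summing over $i$ and using $2^{j^*}\asymp t/s$ proves the lemma. ∎

### F.3 Proof of Proposition 8

For (9), combine Lemmas 9 and 10 with $x=C\log(e/y)$.

For (10), put $u=t/T\le t$, $\eta=\xi/12$, $b=\min(\beta,\frac12+\eta)$ and $x=\Delta\sqrt t$. We must show that $\mathbb P(\mathcal E(T,t))\le Ct^{-1/2}u^{-b}$. Four regions cover the parameter space.

**Region 1: $x>u^\eta$.** By Lemma 10, the contribution is at most $Ct^{-1/2}e^{-cu^\eta}$.

**Region 2: $x\le u^\eta$ and $rt\le u^{1/4}$.** By Lemma 9, the prior mass is at most $Ct^{-1/2}u^{\eta-3/4}$. This suffices because $\eta\le1/12$.

**Region 3: $x\le u^\eta$, $rt>u^{1/4}$ and $r\sqrt t\le u^\eta$.** The prior mass is at most $Cu^{2\eta}/t\le Ct^{-1/2}u^{2\eta-1/2}$. Lemma 11 gives $\mathbb P_\mu(\mathcal E(T,t))\le Cu^{-\xi/4}=Cu^{-3\eta}$. The product is at most $Ct^{-1/2}u^{-1/2-\eta}$.

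**Region 4: $x\le u^\eta<r\sqrt t$.** Let $y=\min(1,r\sqrt T)$. The number $s$ in Lemma 12 satisfies
$$s\le t,\qquad \frac st\le\frac{2}{uy^2},\qquad \frac st\le2u^{-2\eta}\le\frac{8}{(1+x)^2}.$$
Lemma 11 gives $\mathbb P_\mu(\mathcal E(T,s))\le Cy^\xi$, since $\max(T,1/r)/s\le y$ when $y<1$. Lemma 12 now yields
$$\mathbb P_\mu(\mathcal E(T,t))\le Cy^{\xi/2}(uy^2)^{-b}(1+x)^{-2}\le Cu^{-b}\,y^{-1+4\eta}(1+x)^{-2}.$$
By Lemma 9, $H(x\le2^l,\ y\le2^{-m})\le Ct^{-1/2}2^{l-m}$ for integers $l,m\ge0$. The contribution of this region is therefore at most
$$Ct^{-1/2}u^{-b}\sum_{l,m\ge0}2^{-l}2^{-4\eta m}\le Ct^{-1/2}u^{-b}.$$
Adding the four contributions proves (10). ∎
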